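\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\MSD{\operatorname{MSD}}
\newcommand\val{\operatorname{val}}
\newcommand\cost{\operatorname{cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Run-Time of Intersectional Bias Detection\\ with an Uncertain Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An audit may have to compare data with a reference population on all $3^n$ subgroups defined by $n$ binary attributes. For this, $O(n)$ samples suffice, and an exact reference admits a test that runs in time $2^{\tilde O(n^{1/3})}$. A reference taken from a survey, however, is known only up to a margin $\Delta$.
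Here, we show that even a minute margin brings back a nearly exponential cost. It is NP-hard to distinguish a discrepancy of $99\%$ on one subgroup from a discrepancy of at most $\Delta=\exp(-n^{1/\mathrm{poly}\log\log n})$ on all subgroups, and indeed on all half-spaces. Under the randomised exponential-time hypothesis, an inverse quasi-polynomial $\Delta$ forces a run-time of $2^{n^{1-o(1)}}$. It follows that weak agnostic learning of conjunctions by conjunctions, half-spaces or decision trees is NP-hard at every inverse-polynomial advantage.
In the other direction, subsampling the attributes gives an optimal list of $\exp(\Theta(n/\log(1/\Delta)+\sqrt n))$ subgroups to check, and access to individual records recovers the run-time $2^{\tilde O(n^{1/3})}$ once $\Delta\le\exp(-n^{1/3})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Regulation of AI systems increasingly asks for evidence that data are representative. Checking one protected attribute at a time can miss a bias against an intersection of attributes \cite{kearns}, so one would like to check every intersection. Martinez Matilla and Mare\v{c}ek \cite{source} single out two difficulties: there are exponentially many such subgroups, and the reference is uncertain. They model the uncertainty by a margin $\Delta$ on each bin of a histogram and test a random sample of the bins. Their test is fast, and its guarantee applies when a given fraction of the bins is out of range. A single biased subgroup need not put many bins out of range.

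For the test on all subgroups, the number of samples is not the obstacle. N\v{e}me\v{c}ek et al.\ \cite{msd} show that the maximum subgroup discrepancy (MSD) over $n$ attributes can be estimated from $O(n)$ samples, and they compute it by mixed-integer optimisation; see also \cite{mio}. The sample complexity of related tests is studied in \cite{bun}, and the statistical price of an imprecise reference in \cite{canonne,kania}. What remains is the run-time.

With an exact reference, the test reduces to agnostic learning of conjunctions \cite{kearns}. This takes time $2^{\tilde O(\sqrt n)}$ by polynomial regression \cite{kkms}, and $2^{\tilde O(n^{1/3})}$ by the algorithm of Diakonikolas, Kane and Ren \cite{dkr}. Lower bounds in this setting rest on average-case assumptions \cite{daniely}, as do those for subgroups defined by half-spaces \cite{huang}.

With a margin, the relevant results concern the \emph{advantage} over random guessing that a hypothesis of a given form can achieve when some conjunction is almost always right. Feldman \cite{feldman,fgkp} proved that it is NP-hard to find a conjunction with constant advantage. Under quasi-polynomial reductions, he reached an advantage of $2^{-(\log n)^{1-\gamma}}$ for every $\gamma>0$. Hardness at constant advantage was extended to half-spaces by Feldman, Guruswami, Raghavendra and Wu \cite{fgrw}, and to functions of a constant number of half-spaces by Ghoshal and Saket \cite{ghoshal}. All of these advantages exceed every inverse polynomial. They therefore leave open the margins that a survey of polynomial size delivers, which are also the advantages in the usual definition of weak learning. Hirahara \cite{hirahara} obtains much smaller advantages for a different problem, in which the target is a parity and the hypothesis must have a short description.

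Here, we prove NP-hardness at a margin of $\exp(-n^{1/\mathrm{poly}\log\log n})$, and a nearly exponential conditional lower bound at every inverse quasi-polynomial margin. The new step is an amplification that makes the discrepancy of all subgroups exponentially small in the unbiased case, while keeping it close to one in the biased case. We also determine how much can be saved by subsampling the attributes.

\subsection{Notation}
Throughout, we write:
\begin{align*}
p,q&\triangleq\text{the test measure and the reference, on }\{0,1\}^n,\\
\mu&\triangleq p-q,\\
\mathcal S&\triangleq\text{the subgroups, i.e., conjunctions of literals $x_i=0$ or $x_i=1$},\\
\MSD(p,q)&\triangleq\max_{S\in\mathcal S}|\mu(S)|,\\
\hat p(\theta)&\triangleq\E_{x\sim p}\,e^{\mathrm i\langle\theta,x\rangle},\qquad\theta\in\R^n.
\end{align*}
A \emph{sampler} draws from a measure in expected polynomial time.

\section{A Motivating Example and Problem Definition}\label{sec:problem}

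\begin{example}\label{ex:basic}
Suppose that a record lists which of $r$ types of prior charge a defendant has. In a population $D_1$, everyone has exactly one type, chosen uniformly. In a data set $D_0$, a fraction $1/r$ of the records have all $r$ types and the rest have none. Every single attribute has the same frequency under both measures, and a subgroup defined by $j$ attributes has discrepancy at most $j/r$. Yet the subgroup with no prior charge has discrepancy $1-1/r$.
\end{example}

A large bias can thus be faint on all simple subgroups, where a margin of error will conceal it. To define the problem, we impose the margin of \cite{source} on the histogram of every set of attributes. The measures compatible with the reference then form the set
\[
V_\Delta(q)=\{p:\ |p(S)-q(S)|\le\Delta\text{ for all }S\in\mathcal S\}.
\]

\begin{defn}\label{def:detector}
Let $0\le\Delta<\epsilon$. A \emph{$(\Delta,\epsilon)$-detector} draws samples from $p$ and $q$. With probability at least $2/3$, it accepts if $p\in V_\Delta(q)$ and rejects if $\MSD(p,q)\ge\epsilon$.
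\end{defn}

By Hoeffding's inequality and a union bound, empirical measures $p_N,q_N$ on $N$ records each satisfy
\begin{equation}\label{eq:uniform}
\max_{S\in\mathcal S}\big|p_N(S)-q_N(S)-\mu(S)\big|\le2\sqrt{n/N}
\end{equation}
with probability at least $1-4\cdot3^ne^{-2n}$. For fixed $\epsilon$ and $\Delta\le\epsilon/2$, enumeration is therefore a detector with $O(n)$ samples and run-time $3^n\mathrm{poly}(n)$.

A regulator may prefer to name the subgroups to be checked in advance.

\begin{defn}\label{def:checklist}
A \emph{$(\Delta,\epsilon)$-checklist} is a random list of subgroups, drawn independently of $p$ and $q$, with the following property. Whenever $\MSD(p,q)\ge\epsilon$, it contains an $S$ with $|\mu(S)|>\Delta$ with probability at least $2/3$. Its \emph{size} is its largest possible length.
\end{defn}

\section{Further Definitions}

We need a norm that controls many kinds of subgroups at once, and a source of hard instances.

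\subsection{Characters and half-spaces}

For $f:\{0,1\}^n\to\mathbb C$, let $\|f\|_A$ be the infimum of $\sum_j|c_j|$ over all finite representations $f(x)=\sum_jc_je^{\mathrm i\langle\theta_j,x\rangle}$. This norm is submultiplicative, and
\begin{equation}\label{eq:dual}
|\E_pf-\E_qf|\le\|f\|_A\,\sup_\theta|\hat p(\theta)-\hat q(\theta)|.
\end{equation}
A half-space is a set $\{x\in\{0,1\}^n:\langle w,x\rangle\ge w_0\}$. Every subgroup is a half-space, and so is the complement of a half-space. The next observation is used in the same way by Gopalan, Kane and Meka \cite{gkm}.

\begin{lemma}\label{lem:half}
Let $n\ge3$ and $t\ge1$. If $T$ is a Boolean combination of $t$ half-spaces, or is computed by a decision tree with at most $2^t$ leaves, then $\|1_T\|_A\le(2n^2)^t$.
\end{lemma}

\begin{proof}
A half-space $H$ has a representation with integer weights $|w_i|\le(n+1)^{(n+1)/2}$ \cite{muroga}. Put $L=1+\sum_i|w_i|$. The values of $\langle w,x\rangle$ lie among $L$ consecutive integers, so $1_H(x)$ is the indicator of an interval of $\mathbb Z_L$, evaluated at $\langle w,x\rangle$. At a frequency $1\le j<L$, the Fourier coefficient of an interval has modulus at most $1/(2\min\{j,L-j\})$. Hence $\|1_H\|_A\le2+\ln L\le n^2$. In both cases of the lemma, $T$ is a disjoint union of at most $2^t$ sets, each an intersection of at most $t$ half-spaces.
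\end{proof}

\subsection{Constraint systems}

A \emph{constraint system} of arity $k$ has variables over a finite alphabet and a list of $M$ constraints. Each constraint $v$ reads $k$ variables, with repetitions allowed, and is given by the list of local assignments $\sigma$ that it accepts. We call each such pair $(v,\sigma)$ a \emph{cell}, and write $G\ge1$ for the number of cells. The cell \emph{uses} the pair $(u,a)$ if $\sigma$ gives the value $a$ to the variable $u$. Finally, $\val$ is the largest fraction of the constraints that a single assignment satisfies.

We use two known constructions of probabilistically checkable proofs.

\begin{theorem}[\cite{dhk,mr}]\label{thm:pcp}
A 3-CNF formula with $\ell$ clauses can be mapped in polynomial time to a constraint system with $\val=1$ if the formula is satisfiable, and $\val\le\delta$ otherwise, with either of the following sets of parameters:
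\begin{enumerate}
\item[(a)] $G\le\ell^{O(1)}$, $k=(\log\log\ell)^{O(1)}$ and $\delta=\ell^{-1/(\log\log\ell)^{O(1)}}$;
\item[(b)] $G\le\ell^{1+o(1)}$, $k=7$ and $\delta=2^{-\Omega((\log\ell)^\beta)}$, for a constant $\beta>0$.
\end{enumerate}
\end{theorem}

There is one constraint for each random string of the verifier. In (a), due to Dinur, Harsha and Kindler, the verifier uses $O(\log\ell)$ random bits and reads $O(\log\ell)$ bits. In (b), due to Moshkovitz and Raz, it uses $(1+o(1))\log_2\ell$ random bits and reads $o(\log\ell)$ bits.

The \emph{randomised exponential-time hypothesis} implies that no randomised algorithm decides satisfiability of 3-CNF formulas with $\ell$ clauses in time $2^{o(\ell)}$ \cite{ipz}.

\section{A Subsampling Scheme}\label{sec:subsampling}

Where the analysis of \cite{source} samples bins, we sample attributes. Algorithm~\ref{alg:attributes} keeps a small fraction of them and lists every subgroup that they define. A biased subgroup loses most of its literals in the process. We will show that the remaining literals still carry a discrepancy of $e^{-O(1/\gamma)}$, with a probability of the same order.

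\begin{algorithm}[ht]
\caption{One round of subsampling the attributes}\label{alg:attributes}
\textbf{Parameter}: $\gamma\in(0,1/2]$

\textbf{Output}: A list of subgroups
\begin{algorithmic}[1]
\STATE Form $J$ by keeping each attribute independently with probability $2\gamma$.
\RETURN all $3^{|J|}$ subgroups defined by attributes in $J$
\end{algorithmic}
\end{algorithm}

Individual records allow a further saving. A record in the biased subgroup rules out every literal that it violates. Algorithm~\ref{alg:records} guesses a few such records, as in \cite{dkr}, and then subsamples the literals that are left. Both algorithms are repeated, and the subgroups that they return are checked using \eqref{eq:uniform}.

\begin{algorithm}[ht]
\caption{One round of subsampling guided by records}\label{alg:records}
\textbf{Input}: Samples from $\nu=(p+q)/2$

\textbf{Parameter}: $K\ge4$

\textbf{Output}: One subgroup
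\begin{algorithmic}[1]
\STATE Draw $j$ u.a.r.\ from $\{0,\dots,\lfloor2n/K\rfloor\}$, and draw $j$ records from $\nu$.
\STATE $I\gets$ those of the $2n$ literals that all $j$ records satisfy.
\STATE Keep each literal of $I$ independently with probability $1-e^{-1/\sqrt K}$.
\RETURN the conjunction of the literals kept
\end{algorithmic}
\end{algorithm}

\section{Main Results}

Our main result is a reduction that produces either an almost total bias or almost none.

\begin{theorem}\label{thm:main}
There are constants $\kappa,\alpha>0$ such that the following holds in each of the regimes
\[
\text{(a) }\ n=\ell^{\Theta(1)},\ t=\big\lceil n^{1/(\log\log n)^\kappa}\big\rceil;\qquad
\text{(b) }\ n=\ell^{1+o(1)},\ t=\big\lceil2^{(\log n)^\alpha}\big\rceil.
\]
For all large $\ell$, a deterministic polynomial-time algorithm maps a 3-CNF formula with $\ell$ clauses to samplers of measures $p,q$ on $\{0,1\}^n$ such that:
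\begin{itemize}
\item If the formula is satisfiable, some subgroup has $p(S)\ge1-1/t$ and $q(S)\le1/t$.
\item Otherwise, $p\in V_\Delta(q)$ for $\Delta=2^{-t}$. Moreover, $|\mu(T)|\le2^{-t}$ whenever $T$ is a Boolean combination of $t$ half-spaces or is computed by a decision tree with at most $2^t$ leaves.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $\epsilon\in(0,1)$ and $C>1$.
\begin{enumerate}
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial-time $(\Delta,\epsilon)$-detector for any $\Delta\ge2^{-n^{1/(\log\log n)^\kappa}}$.
\item Under the randomised exponential-time hypothesis, no $(\Delta,\epsilon)$-detector with $\Delta\ge2^{-(\log n)^C}$ runs in time $2^{O(n^{1-\gamma})}$, for any $\gamma>0$.
\item Given two data sets of $N=\lceil n^C\rceil$ records each, it is NP-hard under randomised reductions to distinguish $\MSD\ge0.99$ from $\MSD\le3\sqrt{n/N}$.
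\item Let $t$ be as in regime (a), and suppose that labelled examples come from a distribution on which some conjunction has error at most $1/t$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner finds, with probability $2/3$, a decision tree or a Boolean circuit over $t$ half-spaces with error at most $1/2-n^{-C}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts 1 and 2 follow by running the detector on the samplers of regimes (a) and (b), respectively. For part 3, draw the records from the samplers and apply \eqref{eq:uniform}. For part 4, draw from $p$ with label $1$ or from $q$ with label $0$, with equal probability. A hypothesis $T$ then has error $(1-\mu(T))/2$. Estimating the error of the learner's hypothesis to within $n^{-C}/3$ decides satisfiability.
\end{proof}

In part 3, the smaller discrepancy has the order of the sampling error in \eqref{eq:uniform}. Note also that a positive margin is essential to Theorem~\ref{thm:main}. For $\Delta=0$, such a reduction would be one to the statistical difference problem, and the polynomial hierarchy would collapse \cite{sahai}.

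The next two results describe what subsampling achieves. In both, $\epsilon\in(0,1)$ is fixed, $0\le\Delta\le\epsilon/2$, and $n$ is large. Implied constants depend only on $\epsilon$, and the terms involving $\Delta$ are zero when $\Delta=0$.

\begin{theorem}\label{thm:list}
The least size of a $(\Delta,\epsilon)$-checklist is
\[
\exp\left(\Theta\left(\frac n{\log(1/\Delta)}+\sqrt n\right)\right).
\]
For $\Delta$ below a constant depending on $\epsilon$, repeating Algorithm~\ref{alg:attributes} attains it.
\end{theorem}

\begin{theorem}\label{thm:records}
Let $t=\max\{3,\ln(1/\Delta)\}$. There is a $(\Delta,\epsilon)$-detector with run-time
\[
\exp\left(O\left(\frac{n\log^2t}{t^2}+n^{1/3}\log^{2/3}n\right)\right).
\]
If $\MSD(p,q)\ge\epsilon$, then with probability at least $2/3$ it also returns a subgroup with $|\mu(S)|>\Delta$.
\end{theorem}

Thus the nearly exponential lower bound of Corollary~\ref{cor:main} cannot extend to $\Delta=\exp(-n^\gamma)$ for any $\gamma>0$. The term $\sqrt n$ in Theorem~\ref{thm:list} is the threshold of Linial and Nisan \cite{linial} for approximate inclusion--exclusion.

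\subsection{Hiding a bias exponentially well}

In Example~\ref{ex:basic}, the two measures agree on single attributes. The following construction, a version of \v{S}palek's dual polynomial for OR \cite{spalek}, makes them agree on every $m$ attributes; see also \cite{bivw}.

\begin{lemma}\label{lem:or}
Let $m\ge1$ and $c\ge2$ be integers, and let $R=cm^2$. There are measures $\psi_0,\psi_1$ on $\{0,1\}^R$, with samplers computable in time $\mathrm{poly}(R)$, such that $\psi_0(\{0\})\ge1-7/c$, $\psi_1(\{0\})=0$, and
\[
\E_{\psi_0}\prod_{j\in J}y_j=\E_{\psi_1}\prod_{j\in J}y_j\qquad\text{whenever }|J|\le m.
\]
\end{lemma}

\begin{proof}
Let $W=\{0,1\}\cup\{cj^2:1\le j\le m\}$, and for $w\in W$ put
\[
\varphi(w)=\frac{c^m(m!)^2}{\prod_{w'\in W\setminus\{w\}}(w'-w)}.
\]
Up to a common factor, these are the coefficients of the divided difference on $m+2$ nodes. Hence $\sum_w\varphi(w)f(w)=0$ for every polynomial $f$ of degree at most $m$. We have $\varphi(0)=1$, $\varphi(1)<0$, and
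\[
|\varphi(cj^2)|=\frac{2(m!)^2}{(cj^2-1)(m-j)!\,(m+j)!}\le\frac4{cj^2}.
\]
The positive and negative parts of $\varphi$ therefore have the same total mass, which is at most $1+7/c$. To sample from $\psi_0$, draw $w$ from the normalised positive part, and then draw a uniform string with $w$ ones. For $\psi_1$, use the negative part. Given $w$, the expectation of $\prod_{j\in J}y_j$ is $\binom w{|J|}/\binom R{|J|}$, a polynomial in $w$ of degree $|J|$.
\end{proof}

Now suppose that the attributes are divided into $R$ slots, and that slot $j$ comes with two measures $P_{j,0},P_{j,1}$. Their \emph{composition} is the following pair $p,q$. Draw $y$ from $\psi_0$ for $p$, and from $\psi_1$ for $q$. Then fill each slot $j$ independently from $P_{j,y_j}$. This operation is familiar from lower bounds on polynomial degree \cite{shizhu,sherstov}. We use it to amplify the gap of a reduction.

\begin{lemma}\label{lem:amplify}
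Let $f=\prod_jf_j$, where $f_j$ depends only on slot $j$ and $|f_j|\le1$. Put $d_j=\E_{P_{j,1}}f_j-\E_{P_{j,0}}f_j$. If $\sum_j|d_j|\le m/6$, then $|\E_pf-\E_qf|\le2^{-m}$. If at most $m$ of the $d_j$ are non-zero, then $\E_pf=\E_qf$.
\end{lemma}

\begin{proof}
With $a_j=\E_{P_{j,0}}f_j$, the expectation of $f$ given $y$ is
\[
\prod_j(a_j+y_jd_j)=\sum_J\ \prod_{j\in J}y_jd_j\prod_{j\notin J}a_j.
\]
The terms with $|J|\le m$ have the same expectation under $\psi_0$ and $\psi_1$, which gives the second claim. For the first, since $|a_j|\le1$ and $s!\ge(s/e)^s$,
\[
|\E_pf-\E_qf|\le\sum_{|J|>m}\prod_{j\in J}|d_j|\le\sum_{s>m}\frac{(m/6)^s}{s!}\le\sum_{s>m}2^{-s}=2^{-m}.\qedhere
\]
\end{proof}

\subsection{The reduction}

Lemma~\ref{lem:amplify} needs only a discrepancy that is polynomially small in $m$. We obtain one from a constraint system. Matching moments while separating an OR is an idea of \cite{fgrw}, and Step 1 below is the list argument of Dinur and Safra \cite{dinursafra}, also used in \cite{hirahara}.

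\begin{lemma}\label{lem:base}
Let $r\ge2$ be an integer and $\eta=1/r$. From a constraint system of arity $k$ with $G$ cells, one can construct, in time polynomial in its size and in $r$, samplers of measures $P_0,P_1$ on $\{0,1\}^{rG}$ such that:
\begin{enumerate}
\item[(i)] If $\val=1$, some subgroup has $P_0(S)\ge1-2\eta$ and $P_1(S)\le\eta$.
\item[(ii)] If $\val\le\eta^{4k}$, then $|\hat P_0(\theta)-\hat P_1(\theta)|\le18\eta$ for all $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each cell its own block of $r$ attributes. Let $\pi(u)$ be the probability that a uniformly random position of a uniformly random constraint holds the variable $u$. A sample from $P_b$ is drawn as follows.
\begin{enumerate}
\item Mark each pair $(u,a)$ independently with probability $\eta\pi(u)$. A cell is \emph{scrambled} if it uses a marked pair.
\item Independently, choose a uniformly random constraint $v_0$.
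\item Fill the blocks independently. A scrambled cell gets uniformly random bits. An unscrambled cell of $v_0$ gets a sample from the measure $D_b$ of Example~\ref{ex:basic}. Every other cell gets zeros.
\end{enumerate}

For (i), fix a satisfying assignment. It selects one cell of each constraint. Let $S$ require all the selected blocks to be zero. The selected cells use at most one pair per variable, so with probability at least $1-\eta$ none of them is scrambled. On that event, $S$ holds with probability $1-\eta$ under $P_0$, and fails under $P_1$.

We prove (ii) in three steps.

\emph{Step 1: cheap sets of cells touch few constraints.}
For a set $\mathcal C$ of cells, let $\Lambda_u$ be the list of values $a$ such that some cell of $\mathcal C$ uses $(u,a)$. Put $\cost(\mathcal C)=\sum_u\pi(u)|\Lambda_u|$. Let $\tau(\mathcal C)$ be the fraction of constraints that have a cell in $\mathcal C$. We claim that
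\begin{equation}\label{eq:lists}
\cost(\mathcal C)\le\eta^{-2}\quad\Longrightarrow\quad\tau(\mathcal C)\le2\eta.
\end{equation}
By Markov's inequality, the mean list size over the $k$ positions exceeds $\eta^{-3}$ for at most a fraction $\eta$ of the constraints. For every other constraint, the product of the $k$ list sizes is at most $\eta^{-3k}$. Assign to each variable an independent uniform element of its list, or an arbitrary value if the list is empty. Each of these other constraints that has a cell in $\mathcal C$ is satisfied with probability at least $\eta^{3k}$. Thus $(\tau(\mathcal C)-\eta)\eta^{3k}\le\val\le\eta^{4k}$, which proves \eqref{eq:lists}.

\emph{Step 2: a single block.}
Fix $\theta$. For a cell $z$, let $\omega_1,\dots,\omega_r$ be the numbers $e^{\mathrm i\theta_j}$ in its block, and put $\rho_z=\sum_j|\omega_j-1|^2$. If the block is uniformly random, the expectation of the character on it has modulus
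\begin{equation}\label{eq:damp}
\prod_j\left|\frac{1+\omega_j}2\right|=\prod_j\left(1-\frac{|\omega_j-1|^2}4\right)^{1/2}\le e^{-\rho_z/8}.
\end{equation}
Its expectations under $D_0$ and $D_1$ differ by
\begin{align}
\frac1r\Big|\prod_j\omega_j-1-\sum_j(\omega_j-1)\Big|
&=\frac1r\Big|\sum_j(\omega_j-1)\Big(\prod_{i<j}\omega_i-1\Big)\Big|\nonumber\\
&\le\frac1r\sum_{i<j}|\omega_i-1|\,|\omega_j-1|\le\frac{\rho_z}2.\label{eq:signal}
\end{align}
So the same quantity $\rho_z$ governs both how well the character tells $D_0$ from $D_1$ and how much scrambling damps it.

\emph{Step 3: rounding the character to a set of cells.}
For a constraint $v$, let $\rho(v)$ be the sum of $\rho_z$ over its cells. Given the marks and $v_0$, the blocks are independent. Apply \eqref{eq:damp} to the scrambled blocks, and telescope \eqref{eq:signal} over the unscrambled blocks of $v_0$. Since the marks are independent of $v_0$, this gives $|\hat P_0(\theta)-\hat P_1(\theta)|\le AB$, where
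\[
A=\E\exp\Big(-\sum_{z\text{ scrambled}}\rho_z/8\Big),\qquad B=\E\min\{2,\rho(v_0)/2\}.
\]
Let $\mathcal C$ contain each cell $z$ with probability $1-e^{-\rho_z/8}$, independently of everything else. Then $A$ is the probability that no cell of $\mathcal C$ is scrambled. Conditioning on $\mathcal C$ yields
\[
A\le\E\,e^{-\eta\cost(\mathcal C)}\le\Pr[\cost(\mathcal C)\le\eta^{-2}]+\eta.
\]
Also, $\min\{2,s/2\}\le6(1-e^{-s/8})$ for $s\ge0$, so $B\le6\,\E\tau(\mathcal C)$.

If $\E\tau(\mathcal C)\le3\eta$, then $AB\le18\eta$. Suppose instead that $\E\tau(\mathcal C)>3\eta$. The variable $\tau(\mathcal C)$ is the average of $M$ independent indicators, and $M\ge\eta^{-4}$ because $\val\ge1/M$. By \eqref{eq:lists} and Chebyshev's inequality,
\[
\Pr[\cost(\mathcal C)\le\eta^{-2}]\le\Pr[\tau(\mathcal C)\le2\eta]\le\frac1{4M\eta^2}\le\eta.
\]
Hence $A\le2\eta$, and $AB\le4\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
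Start from the corresponding system in Theorem~\ref{thm:pcp}, and set
\[
m=t^2,\qquad r=m^5,\qquad c=14m,\qquad R=cm^2=14m^3.
\]
Let $p,q$ be the composition in which each of the $R$ slots carries the measures $P_0,P_1$ of Lemma~\ref{lem:base}. This takes $14t^{16}G$ attributes, which we pad with constant attributes up to $n$. The parameters must satisfy
\[
14t^{16}G\le n\qquad\text{and}\qquad\delta\le r^{-4k}=t^{-40k}.
\]
Let $\bar G\ge\ell$ be the bound on $G$ in Theorem~\ref{thm:pcp}. In regime (a), both conditions hold with $n=\lceil\ell\bar G\rceil$ and $\kappa$ sufficiently large. In regime (b), they hold with $n=\lceil2^{\sqrt{\log\ell}}\bar G\rceil$ and $\alpha<\min\{\beta,1/2\}$. In either regime, $t\ge\max\{8,\,2+2\log_2n\}$ for large $\ell$.

If the formula is satisfiable, let $S$ impose the subgroup of Lemma~\ref{lem:base}(i) in every slot. Then
\[
p(S)\ge\psi_0(\{0\})\,(1-2/r)^R\ge1-\frac1{2m}-\frac{28}{m^2}\ge1-\frac1t.
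\]
Under $q$, at least one slot is filled from $P_1$, so $q(S)\le1/r\le1/t$.

Otherwise, consider any character. It is a product over the slots, and Lemma~\ref{lem:base}(ii) gives $\sum_j|d_j|\le18R/r=252/m^2\le m/6$. By Lemma~\ref{lem:amplify},
\[
\sup_\theta|\hat p(\theta)-\hat q(\theta)|\le2^{-t^2}.
\]
By \eqref{eq:dual} and Lemma~\ref{lem:half}, every set $T$ in the statement has $|\mu(T)|\le(2n^2)^t2^{-t^2}\le2^{-t}$. These sets include all subgroups.
\end{proof}

\subsection{Analysis of the subsampling scheme}

The expected discrepancy of a subsampled subgroup is a bounded analytic function of the sampling rate. We use the following standard form of the two-constants theorem. Estimates of this kind are developed in \cite{bek} and applied to population recovery in \cite{dos,psw}.

\begin{lemma}\label{lem:analytic}
Let $\Phi$ be analytic on $\operatorname{Re}\lambda>0$ with $|\Phi|\le1$. If $0<h\le1$ and $\lambda_0\ge2$, then
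\[
\max_{\lambda\in[1,1+h]}|\Phi(\lambda)|\ge|\Phi(\lambda_0)|^{\lambda_0\ln(8e/h)/2}.
\]
\end{lemma}

\begin{proof}
Call the maximum $g$. We may assume that $0<g<1$. The function
\[
U(\lambda)=\frac1h\int_1^{1+h}\ln\left|\frac{\lambda+s}{\lambda-s}\right|ds
\]
is continuous on the closed half-plane and harmonic off the segment. It vanishes on the imaginary axis and at infinity. On the segment, it is at most $\ln4+\ln(2e/h)=\ln(8e/h)$. The maximum principle on the slit half-plane gives
\[
\ln|\Phi|+U\,\frac{\ln(1/g)}{\ln(8e/h)}\le0.
\]
Evaluate this at $\lambda_0$, where $U(\lambda_0)\ge\ln\frac{\lambda_0+1}{\lambda_0-1}\ge2/\lambda_0$.
\end{proof}

In both upper bounds, fix a subgroup $S^*$ with $|\mu(S^*)|\ge\epsilon$, and let $a(x)$ be the number of its literals that $x$ violates. Since $|\mu(S)|\le1$, any random subgroup $S$ satisfies
\begin{equation}\label{eq:reverse}
|\E\mu(S)|\ge2g\quad\Longrightarrow\quad\Pr[|\mu(S)|\ge g]\ge g.
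\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
\emph{Upper bound.} Put $t=\min\{\ln(1/\Delta),\sqrt n\}$ and $\gamma=4\ln^2(4/\epsilon)/t$. If $\gamma>1/2$, then $t=O(1)$ and we list all subgroups. Otherwise, let
\[
\Phi(\lambda)=\frac12\sum_x\mu(x)e^{-\gamma\lambda a(x)}.
\]
Then $|\Phi|\le1$ on the right half-plane. For real $\lambda>0$, we have $2\Phi(\lambda)=\E\mu(S_\lambda)$, where $S_\lambda$ keeps each literal of $S^*$ independently with probability $1-e^{-\gamma\lambda}$.

At $\lambda_0=\ln(4/\epsilon)/\gamma$, we have $|2\Phi(\lambda_0)-\mu(S^*)|\le\epsilon/2$, so $|\Phi(\lambda_0)|\ge\epsilon/4$. Lemma~\ref{lem:analytic} gives a $\lambda\in[1,2]$ with
\[
|\Phi(\lambda)|\ge g:=(\epsilon/4)^{2\lambda_0}=e^{-t/2}>\Delta.
\]
As $1-e^{-\gamma\lambda}\le2\gamma$, we can couple $S_\lambda$ with Algorithm~\ref{alg:attributes} so that $S_\lambda$ is on its list. By \eqref{eq:reverse}, one of $\lceil2/g\rceil$ rounds succeeds with probability at least $1-e^{-2}$. The expected total length is $\lceil2/g\rceil(1+4\gamma)^n=e^{O(n/t)}$. Truncating at ten times this length leaves a success probability above $2/3$.

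\emph{Lower bound.} Put
\[
c=\Big\lceil\frac7{1-\epsilon}\Big\rceil,\quad
m=\min\Big\{\Big\lceil\log_2\frac1\Delta\Big\rceil,\Big\lfloor\sqrt{\frac n{3c}}\Big\rfloor\Big\},\quad
R=cm^2,\quad L=\Big\lfloor\frac n{3R}\Big\rfloor.
\]
Choose $R$ disjoint slots of $L$ attributes uniformly at random, and call the other attributes \emph{frozen}. Independently, choose a uniform $\xi\in\{0,1\}^n$. In slot $j$, let $P_{j,0}$ be the point mass at the restriction of $\xi$, and let $P_{j,1}$ flip one uniformly random attribute of that restriction. Let $p,q$ be the composition, with the frozen attributes fixed as in $\xi$. The subgroup $\{\xi\}$ has discrepancy at least $1-7/c\ge\epsilon$.

Consider a subgroup $S$ on $s$ attributes. In Lemma~\ref{lem:amplify}, at most $s$ of the $d_j$ are non-zero, and $\sum_j|d_j|\le s/L$. Put $s_0=mL/6$ if $m=\lceil\log_2(1/\Delta)\rceil$, and $s_0=m$ otherwise. In either case, $s\le s_0$ implies $|\mu(S)|\le\Delta$, and
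\[
s_0=\Omega\big(n/\log(1/\Delta)+\sqrt n\big).
\]
Now let $s>s_0$. At least $2n/3$ attributes are frozen. By Hoeffding's inequality for sampling without replacement, at least $s/3$ attributes of $S$ are frozen, except with probability $e^{-2s/9}$. In that case, $\xi$ violates a frozen literal of $S$ except with probability at most $2^{-s/3}$, and then $p(S)=q(S)=0$. Thus each fixed subgroup has $|\mu(S)|>\Delta$ with probability $e^{-\Omega(s_0)}$. By a union bound, a checklist must have size $e^{\Omega(s_0)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:records}]
We first bound the probability that one round of Algorithm~\ref{alg:records} succeeds. Call $I$ \emph{good} if it contains the literals of $S^*$, and the records in $S^*$ that violate more than $K$ literals of $I$ have $\nu$-measure at most $\epsilon/8$.

Suppose that $I$ contains the literals of $S^*$ but is not good. With probability more than $\epsilon/8$, the next record lies in $S^*$ and removes more than $K$ literals, none of them from $S^*$. This can happen at most $2n/K$ times. Allowing for the choice of $j$, the set $I$ is good with probability at least $(\epsilon/8)^{2n/K}/(2n+1)$.

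Fix a good $I$. Let $b(x)$ count the literals of $I$, other than those of $S^*$, that $x$ violates. Put $\gamma=K^{-1/2}$ and
\[
\Phi(\lambda)=\frac12\sum_x\mu(x)\exp\big(-\gamma\lambda\,a(x)-\gamma\lambda^{-1}b(x)\big).
\]
Again $|\Phi|\le1$ on the right half-plane. For real $\lambda>0$, we have $2\Phi(\lambda)=\E\mu(S_\lambda)$, where $S_\lambda$ independently keeps each literal of $S^*$ with probability $1-e^{-\gamma\lambda}$ and each other literal of $I$ with probability $1-e^{-\gamma/\lambda}$. At $\lambda=1$ the two rates coincide, and $S_1$ is the output of the algorithm.

Take $\lambda_0=16/(\epsilon\gamma)$. Outside $S^*$, the exponential in $\Phi(\lambda_0)$ is at most $e^{-16/\epsilon}\le\epsilon/16$. Inside $S^*$, it is at least $1-\epsilon/16$ whenever $b(x)\le K$. Since $|\mu|\le2\nu$,
\[
|2\Phi(\lambda_0)-\mu(S^*)|\le\epsilon/8+\epsilon/4,
\]
and so $|\Phi(\lambda_0)|\ge\epsilon/4$. Lemma~\ref{lem:analytic} with $h=\sqrt\gamma$, followed by \eqref{eq:reverse}, gives a $\lambda\in[1,1+h]$ with
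\[
\Pr[|\mu(S_\lambda)|\ge g]\ge g,\qquad g:=(\epsilon/4)^{\lambda_0\ln(8e/h)/2}=e^{-O(\sqrt K\log K)}.
\]

Between $S_1$ and $S_\lambda$, the probability of keeping a literal changes by at most $\gamma h$. Under $S_1$, the indicator of keeping it has variance at least $\gamma/4$. The likelihood ratio of $S_\lambda$ with respect to $S_1$ therefore has second moment at most $(1+4\gamma h^2)^{2n}\le e^{8n/K}$. By the Cauchy--Schwarz inequality,
\[
\Pr[|\mu(S_1)|\ge g]\ge g^2e^{-8n/K}.
\]

It follows that $O(n)\,g^{-2}e^{O(n/K)}$ rounds produce a subgroup with $|\mu(S)|\ge g$ with probability at least $0.9$. By \eqref{eq:uniform}, $O(n/g^2)$ further records estimate all discrepancies to within $g/8$. We reject, and return the subgroup, if the estimate for one of the candidates exceeds $g/2$. This is a $(\Delta,\epsilon)$-detector whenever $\Delta\le g/4$.

Finally, put $t'=\min\{t,n^{1/3}\log^{2/3}n\}$. If $t'$ is below a sufficiently large constant, use enumeration. Otherwise, let $K$ be a sufficiently small constant multiple of $(t'/\log t')^2$, so that $g\ge4e^{-t'}\ge4\Delta$. The run-time is $\mathrm{poly}(n)\exp(O(n/K+t'))$, as claimed.
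\end{proof}

\section{Conclusions}

The two difficulties raised in \cite{source}, the number of subgroups and the uncertainty of the reference, reinforce each other. With an exact reference, all subgroups can be audited in time $2^{\tilde O(n^{1/3})}$. With the margin of any survey of polynomial size, the same audit takes time $2^{n^{1-o(1)}}$ in the worst case, assuming the randomised exponential-time hypothesis. Describing the affected people by half-spaces or decision trees does not help. This supports the use of exact search, such as that of \cite{msd,mio}, where a guarantee over all subgroups is required. Where the subgroups must be named in advance, subsampling the attributes is optimal up to a constant in the exponent.

Two gaps remain. We do not reach NP-hardness at $\Delta=\exp(-n^{\Omega(1)})$. Our reduction would give it from constraint systems of constant arity, polynomial size and polynomially small $\delta$, as in the sliding-scale conjecture \cite{bglr}. We also do not know whether the power $t^2$ in Theorem~\ref{thm:records} is the best possible.

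\end{document}
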